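# Rate over Rank: Within One Upload per Sojourn of Optimal Scheduling for Saturated Vehicular Federated Learning with Fast Fading and Memoryless Departures

Claude

*Autonomous unpublished manuscript*

**Abstract**—In vehicular federated learning (VFL), an upload is worthless unless it finishes before the vehicle leaves. A scheduler must therefore choose between the best channel and the most advanced upload. We solve this control problem up to an additive constant under three assumptions: $N$ uploads are always pending, sojourn times are memoryless with mean $S$, and channels are i.i.d. across slots and, given the relay state, independent across vehicles. For statistically identical vehicles with bounded rates $r_j$, fixed powers and model size $Q$, let $Y^\circ$ solve
$$\mathbb E\Big[\max_{1\le j\le N}\frac{r_j}{Y^\circ+j-1}\Big]=\frac QS .$$
In the limit of short slots, no causal scheduler completes more than $Y^\circ$ uploads per mean sojourn time, and serving the largest *rate divided by rank* completes at least $Y^\circ-1$ in the long run. Vehicles are ranked by progress, and finished vehicles count until they leave. The gap of one is independent of the fading law, $N$, $Q$ and $S$. The result extends to power control, vehicle-to-vehicle (V2V) relaying and time-average energy budgets, and, with known statistics, to several vehicle classes. Corrections for finite slots and horizons are explicit. For Rayleigh fading with many uploads per sojourn, we also determine how multiuser diversity saturates.

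## I. Introduction

In VFL, source vehicles (SOVs) train local models and upload them to a roadside unit (RSU), possibly with opportunistic vehicles (OPVs) acting as relays. Yan *et al.* [1] derived convergence bounds that improve with the number of completed uploads, and made this number the scheduling objective.

The objective creates a conflict. Fading rewards spreading the channel over many SOVs, since one of them is likely to have a good link. Mobility rewards concentrating on a few, since every unfinished upload may be lost. The V2V-enhanced dynamic scheduling (VEDS) algorithm of [1] balances the two by multiplying each SOV's rate by the derivative of a sigmoid of its progress. The steepness of the sigmoid is tuned by experiment. The guarantee concerns the smoothed objective, and its error term grows quadratically with the number of slots.

Two questions remain. How many uploads can a scheduler complete, and what is the right weight? We answer both for saturated traffic, memoryless departures, and channels that are i.i.d. over slots and conditionally independent over SOVs. Our contributions under these assumptions are the following.

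- We bound the number of uploads completed by any causal policy, for every horizon and every law of the bounded rates. Power control, relaying and time-average energy budgets are included.
- For identical SOVs, we replace the sigmoid derivative by the reciprocal of the SOV's rank. With short slots and a long horizon, the resulting algorithm is within **one upload per mean sojourn time** of the bound. It needs no channel statistics.
- In the same limit, we determine the completion region of several SOV classes to within one upload per sojourn for each class.
- For Rayleigh fading with many uploads per sojourn, we show that $N$ SOVs give the diversity gain of only $K(1-e^{-N/K})$ users, for an explicit $K$. We also show that, with direct transmission and inactive energy budgets, any fixed sigmoid completes almost nothing as $N\to\infty$. Both statements concern short slots.

Section II reviews earlier work and Section III gives the model. Section IV states the problem and the upper bound. Section V presents the algorithm, Section VI evaluates special cases, and Section VII concludes.

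## II. Related Works

When every delivered bit is useful, serving the best channel maximizes throughput, and under Rayleigh fading the throughput grows like $\ln\ln N$ [3], [4]. The drift-plus-penalty method adds time-average constraints [5], and we use it unchanged for the energy budgets. In VFL, progressive gradient transmission [2] makes partial uploads useful. We keep the all-or-nothing objective of [1].

For finite files over fading channels, stability and fluid optimality are studied in [6], [7], where users stay until they are served. Closest to our work are Sadiq and de Veciana [8] and Aalto *et al.* [9], who trade priority for short remaining files against opportunistic gain. In particular, [9] minimizes the total delay of a fixed batch by assigning rates according to the order of the remaining sizes. No work is lost in these models.

Lost work appears in queues with abandonment. The $c\mu/\theta$ rule is asymptotically optimal for many servers with exponential service times [10], and processor sharing with impatience has a known fluid limit [11]. Neither has fading. The classical index result for restless bandits [12] lets the number of simultaneously served users grow with the population, whereas one SOV transmits here. Online set packing [13] treats all-or-nothing rewards against an adversary. We know of no earlier guarantee for our problem with a gap independent of the fading law and the system size.

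Our proofs use level-crossing counts and a harmonic potential of the form introduced by Rosenthal for congestion games [14].

## III. System Model

### A. VFL and Mobility Model

Time is slotted, $t=1,\dots,T$. Each SOV belongs to one of finitely many classes $c$, and an upload of class $c$ has $Q_c$ bits. Its *progress* $\zeta$ is the number of bits delivered so far. It is completed when $\zeta\ge Q_c$. All progress is initially zero.

*Assumption 1 (saturation):* Class $c$ has $N_c$ pending uploads at the start of every slot. An upload that is completed or lost is replaced by a fresh one.

*Assumption 2 (memoryless departures):* After the transmission in each slot, every SOV of class $c$ leaves with probability $\rho_c\in(0,1)$, independently of everything else. Its unfinished upload is lost.

Assumption 1 describes dense traffic in which the RSU admits $N_c$ SOVs at a time. After the departures, the RSU may also abandon an upload and replace it by a fresh one.

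### B. Communication Model

In slot $t$, the RSU observes a common state $\omega(t)$, such as the positions of the OPVs and their links to the RSU. It also observes an individual state for each pending SOV $m$, such as its direct link and sidelinks.

These states measurably determine a compact set $\mathcal A_m(t)$ of *options* $(z,\boldsymbol e)$, which contains $(0,\boldsymbol 0)$. An option delivers $z\in[0,b]$ bits and uses a uniformly bounded energy vector $\boldsymbol e\ge\boldsymbol0$. Each coordinate of $\boldsymbol e$ is an energy account, for example one OPV or the SOVs of one class. The direct and cooperative modes of [1], with all their power levels and relay sets, form such an option set. The RSU selects one SOV and one of its options per slot.

*Assumption 3 (fading):* The states are i.i.d. across slots and independent of the past. Given $\omega(t)$, the option sets of different SOVs are independent, with laws that depend only on their classes.

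## IV. Problem Formulation

### A. The Scheduling Problem

The mean sojourn time of class $c$ is $1/\rho_c$ slots. We define its *yield* as the expected number of completions per mean sojourn time:
$$Y_c=\frac{\mathbb E[\text{number of class-}c\text{ uploads completed in }T\text{ slots}]}{\rho_cT}.\tag{1}$$
A policy is *causal* if it uses only past and present observations and private randomness. It may know all statistics. It is *feasible* if it meets a budget $\bar{\boldsymbol e}\ge\boldsymbol 0$:
$$\frac1T\sum_{t=1}^T\mathbb E[\boldsymbol e(t)]\le\bar{\boldsymbol e}.\tag{2}$$
We want the largest yields of feasible causal policies. This is a stochastic control problem whose state contains the progress of every pending upload.

### B. Performance Limit

Consider a single slot, with the SOVs placed in positions $(c,j)$, $1\le j\le N_c$. A *one-slot rule* selects a position and an option from the channel states, possibly at random. Let $v_{c,j}$ be the expected number of bits it delivers to position $(c,j)$.

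The attainable pairs $(\boldsymbol v,\mathbb E[\boldsymbol e])$ form a convex compact set, being the integral of a bounded correspondence with convex compact values [15]. Let $\mathcal V$ be the set of $\boldsymbol v$ attainable with $\mathbb E[\boldsymbol e]\le\bar{\boldsymbol e}$. This is the ordinary throughput region, and it involves neither model sizes nor mobility.

**Theorem 1.** *Under Assumptions 1–3, for every $T$ and every feasible causal policy, there is $\boldsymbol v\in\mathcal V$ such that every class with $Y_c>0$ satisfies*
$$\sum_{j=1}^{N_c}\frac{v_{c,j}}{Y_c+j-1}\ \ge\ \rho_c\Big[Q_c-b\ln\Big(1+\frac{N_c}{Y_c}\Big)\Big].\tag{3}$$

*Proof:* See Appendix A. $\square$

For a single class we drop the index $c$, assume $\mathcal V\ne\{\boldsymbol0\}$, and write
$$\Phi(x)=\max_{\boldsymbol v\in\mathcal V}\sum_{j=1}^N\frac{v_j}{x+j-1},\qquad x>0.\tag{4}$$
The function $\Phi$ is continuous and decreases strictly from $\infty$ to $0$. Hence (3) bounds $Y$ from above.

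## V. Rank-Based Dynamic Scheduling Algorithm

### A. Ranks

Each completed upload leaves a *token*. At the end of every slot, including the one in which it is created, a token of class $c$ expires independently with probability $\rho_c$. Let $D_c(t)$ be the number of tokens at the start of slot $t$. If every vehicle uploads only once, $D_c(t)$ can be taken to be the number of finished SOVs still in coverage, so the RSU need not know $\rho_c$.

Before observing the channels, sort the pending uploads of each class by decreasing progress. The $j$-th upload has *rank* $D_c(t)+j$. Let $R(t)$ and $z(t)$ be the rank and the delivered bits of the upload served in slot $t$.

**Lemma 1.** *Under Assumptions 1–3, every causal policy that abandons no upload satisfies, for each class $c$,*
$$\frac1T\,\mathbb E\sum_{t:\ \text{class }c\text{ served}}\frac{z(t)}{R(t)}\le\Delta_c,\qquad \frac1T\sum_{t=1}^T\mathbb E[D_c(t)]\le Y_c,\tag{5}$$
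*where*
$$\Delta_c=(Q_c+b)\Big(\ln\frac1{1-\rho_c}+\frac{1+\ln T}{T}\Big).$$

*Proof:* See Appendix B. $\square$

Thus the average of bits divided by rank is capped. A scheduler that keeps maximizing this ratio can respect the cap only if the ranks become large, and ranks grow only through completions.

### B. The Complete Algorithm

For a single class, the rank-based dynamic scheduling (RDS) algorithm keeps a vector $\boldsymbol q(t)$ of virtual energy queues and has a parameter $V>0$.

**Algorithm 1 (RDS).** Set $\boldsymbol q(1)=\boldsymbol 0$ and $D(1)=0$. In each slot $t$:

1. Sort the pending uploads by decreasing progress, and then observe the channels.
2. Select the position $j$ and the option $(z,\boldsymbol e)$ that maximize
$$V\frac{z}{D(t)+j}-\boldsymbol q(t)\cdot\boldsymbol e.\tag{6}$$
3. Set $\boldsymbol q(t+1)=[\boldsymbol q(t)+\boldsymbol e(t)-\bar{\boldsymbol e}]^+$, and update the progress and the tokens.

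Without energy budgets, (6) serves the largest rate divided by rank. In general, (6) has the form of the per-slot problem $P3$ of [1], with $1/(D(t)+j)$ in place of the sigmoid derivative. The relay selection and power allocation of [1] therefore carry over, and the only added cost is one sort.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) For a single class, let $B$ bound $\frac12\|\boldsymbol e-\bar{\boldsymbol e}\|^2$ over all options. The yield of RDS satisfies*
$$\Phi(Y+1)\le\Delta+\frac BV.\tag{7}$$
*On every sample path, the average energy of each account exceeds its budget by at most $\sqrt{2(B+Vb)/T}$.*

*(b) For any number of classes and any $\boldsymbol v\in\mathcal V$, apply the corresponding one-slot rule to the sorted uploads in every slot. This policy is feasible, and*
$$\sum_{j=1}^{N_c}\frac{v_{c,j}}{Y_c+j}\le\Delta_c\quad\text{for every }c.\tag{8}$$

*Proof:* See Appendix C. $\square$

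### C. Optimality Within One Upload

Apart from terms caused by the finite slot length and horizon, the bounds (3) and (8) differ only by a shift of one in the yield.

To remove those terms, let the slot length $\tau$ tend to zero. Keep fixed the model sizes, the mean sojourn times $S_c$, the power budgets, and the law of the bounded rate–power options. Then
$$\rho_c=\tau/S_c,\qquad b=\tau r_{\max},\qquad \mathcal V=\tau\mathcal V_0,\qquad \Phi=\tau\Phi_0,$$
where $\mathcal V_0$ and $\Phi_0$ do not depend on $\tau$. For a single class, define $Y^\circ=Y_N^\circ$ by
$$\Phi_0(Y^\circ)=Q/S.\tag{9}$$
Without energy budgets, $\Phi_0(x)=\mathbb E[\max_j r_j/(x+j-1)]$, where $r_j$ is the best direct or cooperative rate of the $j$-th SOV.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\tau\to0$ as above.*

*(a) For a single class, let $Y^*$ be the supremum of the yield over all horizons and feasible causal policies. Let $Y^{\rm RDS}$ be the lower limit, as $T\to\infty$, of the yield of RDS with $V=\sqrt T$. Then*
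$$\limsup_{\tau\to0}Y^*\le Y^\circ,\qquad \liminf_{\tau\to0}Y^{\rm RDS}\ge Y^\circ-1,$$
*and RDS meets the energy budgets as $T\to\infty$.*

*(b) For several classes, let $\mathcal R$ be the set of vectors $\boldsymbol Y\ge\boldsymbol0$ for which some $\boldsymbol v\in\mathcal V_0$ satisfies*
$$\sum_{j=1}^{N_c}\frac{v_{c,j}}{Y_c+j-1}\ge\frac{Q_c}{S_c}\quad\text{whenever }Y_c>0.$$
*Every limit of yield vectors of feasible causal policies lies in $\mathcal R$. For every $\boldsymbol Y\in\mathcal R$, a feasible policy that knows the statistics attains at least $Y_c-1$ in every class, as $T\to\infty$ and then $\tau\to0$.*

*(c) For a single class and $\beta>0$, let $X$ be the supremum of the expected number of completions over feasible causal policies in one round of $T=\lceil\beta S/\tau\rceil$ slots. For every $1\le N'\le N$,*
$$\beta(Y_{N'}^\circ-1)-N'\le\liminf_{\tau\to0}X\le\limsup_{\tau\to0}X\le\beta Y_N^\circ.$$

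*Proof:* See Appendix D. $\square$

The weight has a simple interpretation, which the proofs do not use. Suppose the head of the line were completed at the times of a Poisson process with $Y$ points per sojourn. The $j$-th upload would then finish with probability
$$\prod_{i=1}^j\frac{Y+i-1}{Y+i}=\frac{Y}{Y+j}.$$
So RDS weights each bit roughly by its chance of being useful, and $D(t)$ serves as a running estimate of $Y$.

## VI. Case Studies

This section considers one class, direct transmission at fixed power, no energy budgets, and short slots. Write $\eta=Q/S$.

### A. Constant and On–Off Channels

Let $N=1$ and $r=1$, so that $Y^\circ=1/\eta$. Under continuous service, an upload succeeds with probability $e^{-\eta}$, and $Y+1$ uploads start per sojourn. Hence
$$Y=\frac1{e^\eta-1}=Y^\circ-\frac12+O(\eta).$$
The gap between RDS and $Y^\circ$ in Theorem 3(a) therefore cannot be reduced below $1/2$.

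If $r=1$ with probability $p$ and $r=0$ otherwise, independently across SOVs, then (9) becomes
$$\sum_{j=1}^N\frac{p(1-p)^{j-1}}{Y^\circ+j-1}=\eta .$$

### B. Impact of the Number of SOVs

Let $r_j=\ln(1+\gamma g_j)$, where the $g_j$ are independent unit exponentials and the signal-to-noise ratio $\gamma$ is fixed. Formally, we cap the rates at $r_{\max}$ and let $r_{\max}\to\infty$ after $\tau\to0$. By monotone convergence, $Y^\circ$ tends to the root of (9) for the uncapped law.

If every bit were useful, the throughput would be $\ln(1+\gamma[\ln N+\gamma_E+o(1)])$, where $\gamma_E$ is Euler's constant. The useful throughput $\eta Y^\circ$ obeys the same formula with a smaller population.

**Proposition 1.** *In this Rayleigh model, let $K=1/(\eta\ln(1/\eta))$. If $\eta\to0$ and $N/K$ stays bounded away from zero, then*
$$\eta Y^\circ=\ln\big(1+\gamma[\ln N_{\rm eff}+\gamma_E+o(1)]\big),\qquad N_{\rm eff}=K\big(1-e^{-N/K}\big).\tag{10}$$
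*The same formula holds for $\eta(Y^\circ-1)$.*

*Proof:* See Appendix E. $\square$

By Theorem 3(a), (10) is the optimal long-run useful throughput, and RDS attains it. However many SOVs are present, they are worth at most $K$ users.

In this regime $K=o(Y^\circ)$. With $N'=\min\{N,\lfloor K\rfloor\}$, the ratio of the two bounds in Theorem 3(c) tends to one for every fixed $\beta$. This includes the round length $\beta=1$ used in [1].

### C. Comparison with Sigmoid Weights

For a fixed steepness, the smallest VEDS weight is a fixed positive fraction $\psi$ of the largest [1].

**Proposition 2.** *In the same Rayleigh model, fix $\eta>0$ and $\psi\in(0,1]$. Consider any causal policy that abandons no upload and serves the largest weighted rate, with weights in $[\psi,1]$. Its long-run yield tends to zero as $N\to\infty$.*

*Proof:* See Appendix F. $\square$

In contrast, the guarantee $Y_N^\circ-1$ of RDS is nondecreasing in $N$.

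## VII. Conclusions

For saturated traffic, memoryless departures and fast, conditionally independent fading, the optimal number of completed uploads per sojourn is determined to within one by a one-slot optimization with harmonic weights. For identical SOVs, dividing the rate by the rank attains this accuracy without channel statistics, also with V2V relaying and time-average energy budgets.

The guarantee is informative when more than one upload per sojourn is possible and an upload spans many slots. We have not treated slowly varying path loss, unsaturated traffic or hard per-vehicle energy budgets. For short synchronous rounds, our bounds differ by the additional boundary term in Theorem 3(c).

## Appendix A: Proof of Theorem 1

In Steps 1 and 2 we fix a class with $Y>0$ and drop its index. For real $y$, define
$$n(y)=\frac1T\sum_{t=1}^T\mathbb E[\text{number of pending uploads with }\zeta\ge y\text{ at the start of slot }t],$$
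and let $A(y)=Y+n(y)$. The function $A$ is nonincreasing, and $Y\le A\le Y+N$.

*Step 1: level crossings.* Let $0<y\le Q$. We claim that
$$\mathbb E[\text{number of uploads that reach progress }y]\ge\rho TA(y).\tag{11}$$
Completed uploads contribute $\rho TY$. Let $M_t$ count the unfinished uploads with $\zeta\ge y$ just after the transmission in slot $t$. In expectation, $\rho\,\mathbb E[M_t]$ of them are lost in that slot. At most $M_t$ uploads with $\zeta\ge y$ are pending at the start of slot $t+1$, and none at the start of slot 1. Lost uploads therefore contribute at least $\rho Tn(y)$, which proves (11).

Let $\zeta(t)$ be the progress of the served upload before slot $t$, and set
$$U=\frac1T\,\mathbb E\sum_{t:\ \text{this class served}}\frac{z(t)}{A(\zeta(t))}.$$
A transmission crosses the levels $y\in(\zeta(t),\zeta(t)+z(t)]$. Each has $y-b\le\zeta(t)$, so $A(\zeta(t))\le A(y-b)$. Using (11) and $x\ge1+\ln x$,
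$$\begin{aligned}
U&\ge\rho\int_0^Q\frac{A(y)}{A(y-b)}\,dy\\
&\ge\rho\Big[Q+\int_{Q-b}^Q\ln A(y)\,dy-\int_{-b}^0\ln A(y)\,dy\Big]\\
&\ge\rho\Big[Q-b\ln\Big(1+\frac NY\Big)\Big].
\end{aligned}\tag{12}$$

*Step 2: labels.* Give a pending upload with progress $\zeta$ the label
$$J(\zeta)=\min\{N,\lfloor n(\zeta)\rfloor+1\},$$
and let $w_j=1/(Y+j-1)$. Since $J(\zeta)-1\le n(\zeta)$, we have $1/A(\zeta)\le w_{J(\zeta)}$.

Let $k_j(t)$ count the pending uploads with label $j$ at the start of slot $t$, and let $\nu_j=\frac1T\sum_t\mathbb E[k_j(t)]$. Then
$$\nu_1+\dots+\nu_j\le j,\qquad 1\le j\le N.\tag{13}$$
For $j=N$, this is Assumption 1. For $j<N$, the label is at most $j$ exactly when $n(\zeta)<j$. These values of $\zeta$ form an interval unbounded to the right. The average number of pending uploads in that interval is the supremum of $n$ over it, which is at most $j$.

*Step 3: one SOV per label is best.* Fix $\boldsymbol\lambda\ge\boldsymbol0$ and $\theta_c\ge0$ for the classes with $Y_c>0$. Define the score of an SOV $m$ of class $c$ with label $j$ as
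$$\max_{(z,\boldsymbol e)\in\mathcal A_m}\big(\theta_cw_{c,j}z-\boldsymbol\lambda\cdot\boldsymbol e\big)\ge0.$$
SOVs of classes with $Y_c=0$ get score zero. Let $G(t)$ be the largest score in slot $t$. By Step 2 and (2),
$$\sum_c\theta_cU_c-\boldsymbol\lambda\cdot\bar{\boldsymbol e}\le\frac1T\sum_t\mathbb E[G(t)].\tag{14}$$

Fix $x\ge0$ and a value $\omega$ of the common state. Let $F_{c,j}$ be the conditional probability that a score of class $c$ and label $j$ is at most $x$. Since $w_{c,j}$ decreases in $j$, $F_{c,j}$ is nondecreasing in $j$. The counts $k_{c,j}(t)$ are independent of the channels in slot $t$, so Assumption 3 gives
$$\frac1T\sum_t\Pr\{G(t)\le x\mid\omega(t)=\omega\}
=\frac1T\sum_t\mathbb E\prod_{c,j}F_{c,j}^{\,k_{c,j}(t)}
\ge\prod_{c,j}F_{c,j}.\tag{15}$$

The inequality is trivial if some $F_{c,j}=0$. Otherwise, Jensen's inequality bounds the middle expression below by $\exp(-\sum_{c,j}\nu_{c,j}\Lambda_{c,j})$, where $\Lambda_{c,j}=-\ln F_{c,j}$. These numbers are nonnegative and nonincreasing in $j$. Summation by parts with (13) gives $\sum_j\nu_{c,j}\Lambda_{c,j}\le\sum_j\Lambda_{c,j}$, which proves (15).

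The right side of (15) is the conditional distribution function of the largest score $G^\circ$ when each label is held by exactly one SOV. Integrating over $x$ and $\omega$, and using (14),
$$\sum_c\theta_cU_c-\boldsymbol\lambda\cdot\bar{\boldsymbol e}
\le\mathbb E[G^\circ]
=\max_{\text{one-slot rules}}\Big[\sum_c\theta_c\sum_jw_{c,j}v_{c,j}-\boldsymbol\lambda\cdot\mathbb E[\boldsymbol e]\Big].\tag{16}$$

*Step 4: separation.* The vectors $\big((\sum_jw_{c,j}v_{c,j})_c,\,-\mathbb E[\boldsymbol e]\big)$ of one-slot rules form a convex compact set. If none dominated $\big((U_c)_c,-\bar{\boldsymbol e}\big)$, a separating hyperplane would give nonnegative $(\boldsymbol\theta,\boldsymbol\lambda)$ violating (16). Hence some $\boldsymbol v\in\mathcal V$ has $\sum_jw_{c,j}v_{c,j}\ge U_c$ for all classes with $Y_c>0$. Together with (12), this proves Theorem 1.

## Appendix B: Proof of Lemma 1

Fix a class. Let each token carry the final progress of its upload, which lies in $[Q,Q+b)$. List the tokens and pending uploads together, with progress $\zeta_{(1)}\ge\zeta_{(2)}\ge\cdots$. The tokens come first, so the place of a pending upload in this list is its rank. Define
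$$h=\sum_k\frac{\zeta_{(k)}}k=\int_0^{Q+b}H_{L(y)}\,dy,$$
where $L(y)$ counts the entries with progress at least $y$, and $H_L=\sum_{k=1}^L1/k$.

*Transmissions.* By the rearrangement inequality, the decreasing order maximizes $\sum_k\zeta_k/k$. Evaluating the new progress values in the old order shows that a transmission raises $h$ by at least $z(t)/R(t)$.

*Departures.* Each entry is removed independently with probability $\rho$, so a count $L$ becomes $L'\sim\mathrm{Bin}(L,1-\rho)$. We have
$$H_L=\int_0^1\frac{1-(1-x)^L}{x}\,dx,\qquad \mathbb E\big[(1-x)^{L'}\big]=\big(1-(1-\rho)x\big)^L.$$
A change of variable gives
$$H_L-\mathbb E[H_{L'}]=\int_{1-\rho}^1\frac{1-(1-x)^L}{x}\,dx\le\ln\frac1{1-\rho}.$$
Whatever the state, departures therefore reduce $h$ by at most $(Q+b)\ln\frac1{1-\rho}$ in expectation. Fresh uploads do not change $h$.

Initially $h=0$. After $T$ slots, at most $T$ entries have positive progress, so $h\le(Q+b)(1+\ln T)$. Summing the expected changes of $h$ gives the first inequality in (5).

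A token is counted at the start of $\sum_{i\ge1}(1-\rho)^i\le1/\rho$ later slots in expectation, and $\rho TY$ tokens are created in expectation. This gives the second inequality.

## Appendix C: Proof of Theorem 2

For $\boldsymbol v\ge\boldsymbol0$, the function $D\mapsto\sum_jv_{c,j}/(D+j)$ is convex and nonincreasing. Jensen's inequality and Lemma 1 give
$$\frac1T\sum_t\mathbb E\sum_j\frac{v_{c,j}}{D_c(t)+j}\ge\sum_j\frac{v_{c,j}}{Y_c+j}.\tag{17}$$

*(b)* The uploads are sorted before the channels are observed. Given the past, position $(c,j)$ therefore receives $v_{c,j}$ bits in expectation, and the expected energy is at most $\bar{\boldsymbol e}$. The left side of (17) equals the first expression in (5), and (8) follows.

*(a)* Fix $\boldsymbol v\in\mathcal V$. RDS maximizes (6), so it does at least as well on that expression as the one-slot rule for $\boldsymbol v$. Hence
$$\mathbb E\Big[V\frac{z(t)}{R(t)}-\boldsymbol q(t)\cdot(\boldsymbol e(t)-\bar{\boldsymbol e})\Big]\ge V\,\mathbb E\sum_j\frac{v_j}{D(t)+j}.\tag{18}$$
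The queue update gives
$$\tfrac12\|\boldsymbol q(t+1)\|^2-\tfrac12\|\boldsymbol q(t)\|^2\le B+\boldsymbol q(t)\cdot(\boldsymbol e(t)-\bar{\boldsymbol e}),\tag{19}$$
so $\sum_t\boldsymbol q(t)\cdot(\boldsymbol e(t)-\bar{\boldsymbol e})\ge-BT$. Summing (18) and applying (5) and (17), we obtain
$$\sum_j\frac{v_j}{Y+j}\le\Delta+\frac BV.$$
Maximizing over $\boldsymbol v$ proves (7).

Idling is always possible, so the selected option has $\boldsymbol q(t)\cdot\boldsymbol e(t)\le Vb$. By (19), $\|\boldsymbol q(T+1)\|^2\le2T(B+Vb)$. The energy bound follows from $\sum_t(\boldsymbol e(t)-\bar{\boldsymbol e})\le\boldsymbol q(T+1)$.

## Appendix D: Proof of Theorem 3

*(a)* Fix $\epsilon>0$. If a feasible causal policy has yield at least $Y^\circ+\epsilon$, then (3) gives
$$S\Phi_0(Y^\circ+\epsilon)\ge Q-\tau r_{\max}\ln(1+N/Y^\circ).$$
The left side is a constant smaller than $Q$, so this fails for small $\tau$, uniformly in $T$.

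For RDS, let $T\to\infty$ in (7). The energy excess vanishes, and
$$\Phi_0(Y^{\rm RDS}+1)\le\frac{Q+\tau r_{\max}}{\tau}\ln\frac1{1-\tau/S}.$$
The right side tends to $Q/S=\Phi_0(Y^\circ)$, and $\Phi_0$ is strictly decreasing.

*(b)* Divide (3) by $\tau$ and pass to a subsequence along which $\boldsymbol v/\tau$ converges in the compact set $\mathcal V_0$. This shows that every limit of yield vectors lies in $\mathcal R$.

Conversely, take $\boldsymbol Y\in\mathcal R$ with its vector $\boldsymbol v$, and use the policy of Theorem 2(b). Its yields $Y_c'$ satisfy
$$\sum_j\frac{v_{c,j}}{Y'_c+j}\le\frac{Q_c}{S_c}+o(1)\le\sum_j\frac{v_{c,j}}{Y_c+j-1}+o(1)$$
whenever $Y_c>0$. For such a class, the $v_{c,j}$ are not all zero. Hence $Y_c'\ge Y_c-1-o(1)$.

*(c)* The upper bound follows from (a), since $\rho T\to\beta$.

For the lower bound, use only $N'$ of the $N$ places. Run the policy of Theorem 2(b) for $kT$ slots, with a maximizer of (4) at $Y^\circ_{N'}$. As $k\to\infty$ and then $\tau\to0$, part (b) shows that one of the $k$ blocks of $T$ slots has at least $\beta(Y^\circ_{N'}-1)-o(1)$ expected completions.

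The RSU can reproduce this block in a single round. It draws fictitious initial progress values from their law at the start of the block and schedules as if they were real. When an initial upload is fictitiously completed but is still pending, the RSU abandons it. All later uploads are real, so at most $N'$ completions are forfeited. The expected energy is within budget in every slot.

## Appendix E: Proof of Proposition 1

Write $Y=Y^\circ$ and $u(x)=\ln(1+\gamma x)$. Define $W$ by
$$u(W)=\max_j\frac{Yr_j}{Y+j-1},$$
so that $\eta Y=\mathbb E[u(W)]$. For $x\ge0$,
$$\Pr\{W\le x\}=\prod_{j=1}^N(1-e^{-x_j}),\qquad x_j=x+\Big(x+\frac1\gamma\Big)\big(e^{(j-1)u(x)/Y}-1\big).\tag{20}$$
In particular, $x_j\ge x+(j-1)a(x)$, where $a(x)=(x+1/\gamma)u(x)/Y$ increases in $x$. Below, $c_1$ and $c_2$ denote positive constants.

*Order of $Y$.* Since $\eta Y\ge\mathbb E[r_1]$, we have $Y\to\infty$. For $x\ge1$, (20) gives $\Pr\{W>x\}\le c_1Ye^{-x}$. By Jensen's inequality, $\eta Y\le u(\ln Y+O(1))$. Hence $\ln Y\sim\ln(1/\eta)$, and eventually $N\ge\sqrt Y$. The first $\lfloor\sqrt Y\rfloor$ terms of the maximum give $\eta Y\ge(1-o(1))\ln\ln Y$. Therefore
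$$\eta Y\sim\ln\ln Y,\qquad K\sim\frac{Y}{\ln Y\,\ln\ln Y}.$$

*Limit law.* Let $x_*=\ln N_{\rm eff}\sim\ln Y$, and take $x=x_*+y$ with $y$ fixed. Then $a(x)\sim1/K$ and $Ku(x)/Y\to0$. Thus $x_j-x\ge(1-o(1))(j-1)/K$ for all $j$, with asymptotic equality uniformly for $j$ up to any fixed multiple of $K$. It follows that
$$\sum_je^{-x_j}\sim e^{-x}K(1-e^{-N/K})=e^{-y}.$$
The largest term tends to zero. By (20), $W-x_*$ converges in distribution to a standard Gumbel variable, whose mean is $\gamma_E$. Since $u'(x_*)\sim1/x_*$, so does $x_*[u(W)-u(x_*)]$.

*Means.* For $y\ge0$, the lower bound on $x_j$ gives $\Pr\{W>x_*+y\}\le c_1e^{-y}$. For $0\le x\le x_*$ and $j\le\min\{N,K\}$, we eventually have $x_j\le x+2$. Hence $\Pr\{W\le x_*-y\}\le\exp(-c_2e^y)$.

If $W\ge x_*/2$, then $x_*|u(W)-u(x_*)|\le2|W-x_*|$. The event $W<x_*/2$ contributes at most $x_*u(x_*)\exp(-c_2e^{x_*/2})\to0$ to the mean. The variables are therefore uniformly integrable, and
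$$\eta Y=u(x_*)+\frac{\gamma_E+o(1)}{x_*}=u\big(x_*+\gamma_E+o(1)\big).$$
Finally, $\eta x_*\to0$, so subtracting $\eta$ changes only the $o(1)$ term.

## Appendix F: Proof of Proposition 2

An SOV can be served only if its rate is at least $\psi$ times the largest other rate. Its delivered bits are thus bounded by variables that are i.i.d. over slots and independent of the departures. As $r_{\max}\to\infty$, their mean per unit time tends to
$$\bar v_N=\mathbb E\Big[r_1\,\mathbb 1\big\{r_1\ge\psi\max_{2\le m\le N}r_m\big\}\Big].$$
As $\tau\to0$, the sojourn time becomes exponential with mean $S$. By the law of large numbers, the completion probability of a fresh upload is then at most $e^{-\eta/\bar v_N}$ in the limit. In the long run, at most $Y+N$ uploads start per sojourn. Hence
$$Y\le\frac{N}{e^{\eta/\bar v_N}-1}.\tag{21}$$

With probability $1-(1-N^{-1/2})^{N-1}$, one of the other gains exceeds $\frac12\ln N$. SOV 1 can then be served only if
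$$g_1\ge s_N=\frac{(1+\frac\gamma2\ln N)^\psi-1}{\gamma}.$$
By independence and the Cauchy–Schwarz inequality,
$$\bar v_N\le\mathbb E[r_1](1-N^{-1/2})^{N-1}+\sqrt{\mathbb E[r_1^2]}\;e^{-s_N/2}=o(1/\ln N).$$
The right side of (21) therefore tends to zero.

## References

[1] J. Yan, T. Chen, Y. Sun, Z. Nan, S. Zhou, and Z. Niu, "Dynamic scheduling for vehicle-to-vehicle communications enhanced federated learning," arXiv:2406.17470, 2024.

[2] J. Yan, T. Chen, Y. Sun, S. Zhou, and Z. Niu, "FedPGT: Progressive gradient transmission for vehicular federated learning over time-varying channels," arXiv:2609.18089, 2026.

[3] R. Knopp and P. A. Humblet, "Information capacity and power control in single-cell multiuser communications," in *Proc. IEEE ICC*, 1995.

[4] P. Viswanath, D. N. C. Tse, and R. Laroia, "Opportunistic beamforming using dumb antennas," *IEEE Trans. Inf. Theory*, 2002.

[5] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

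[6] S. Liu, L. Ying, and R. Srikant, "Throughput-optimal opportunistic scheduling in the presence of flow-level dynamics," arXiv:0907.3977, 2009.

[7] U. Ayesta, M. Erausquin, M. Jonckheere, and I. M. Verloop, "Scheduling in a random environment: Stability and asymptotic optimality," arXiv:1101.5794, 2011.

[8] B. Sadiq and G. de Veciana, "Balancing SRPT prioritization vs opportunistic gain in wireless systems with flow dynamics," in *Proc. Int. Teletraffic Congress*, 2010.

[9] S. Aalto, A. Penttinen, P. Lassila, and P. Osti, "On the optimal trade-off between SRPT and opportunistic scheduling," in *Proc. ACM SIGMETRICS*, 2011.

[10] R. Atar, C. Giat, and N. Shimkin, "The $c\mu/\theta$ rule for many-server queues with abandonment," *Oper. Res.*, 2010.

[11] H. C. Gromoll, P. Robert, and B. Zwart, "Fluid limits for processor-sharing queues with impatience," *Math. Oper. Res.*, 2008.

[12] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, 1990.

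[13] Y. Emek, M. M. Halldórsson, Y. Mansour, B. Patt-Shamir, J. Radhakrishnan, and D. Rawitz, "Online set packing and competitive scheduling of multi-part tasks," in *Proc. ACM PODC*, 2010.

[14] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *Int. J. Game Theory*, 1973.

[15] R. J. Aumann, "Integrals of set-valued functions," *J. Math. Anal. Appl.*, 1965.
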